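# Identification and efficient estimation of population-level summaries in analytic semiparametric repeated measures models

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a general semiparametric repeated measures model, the likelihood of a cluster involves one unknown function at several covariate values. Existing theory for population-level summaries presumes that the model is identified and that an integral equation is solvable. We determine what can be estimated without either assumption. We require an analytic likelihood that separates the values of the function, a covariate law comparable to a product measure, and a response probability bounded below. The values of the true function must fill a compact set that is the closure of its interior, and the Euclidean parameter must avoid a Lebesgue null set.

Under these conditions the parameters are identified up to finite-dimensional families of symmetries. Over any compact range of values, their $L_2$ distance from the identified set is at most a constant times the Hellinger distance, for arbitrary measurable functions and covariates of any dimension. Suppose also that moment conditions hold and that the function lies in a known class with dense span and entropy exponent below two. Then every smooth summary that is identified in the unrestricted model is root-$n$ estimable, and it is efficiently estimable if it is identified near the truth. For a scalar function, the integral equation fails exactly when the likelihood depends only on within-cluster differences, after a change of scale.

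## 1. Introduction

This paper asks which population quantities can be estimated in a semiparametric repeated measures model, and how accurately.

A variant of the Kenya hemoglobin study analyzed by Maity, Apanasovich and Carroll [11] shows the difficulty. In that study a family contributes two children, and the mother's age $Z_j$ at the $j$th birth acts through an unknown function $\theta_0$. Each child is measured, so each value $\theta_0(Z_j)$ has responses of its own. Suppose instead that a family yields a single binary outcome, with

$$
\mathrm{pr}(Y=1\mid Z_1,Z_2)=G\{\theta_0(Z_1),\theta_0(Z_2)\} \tag{1.1}
$$

for a known $G$. The outcome might be a test on a pooled specimen, or a record of which child in a discordant pair is anemic. The information matrix of every family is now singular. It is not evident how much of $\theta_0$ is identified, or whether recovering that part is an ill-posed problem.

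Model (1.1) belongs to the general class introduced by Lin and Carroll [10]. A cluster has covariates $W=(X,Z_1,\ldots,Z_m)$ and a response vector $Y$ with conditional density

$$
p(y\mid X,\widetilde\theta_0,\beta_0),\qquad \widetilde\theta=\{\theta(Z_1),\ldots,\theta(Z_m)\},
$$

relative to a $\sigma$-finite measure $\lambda$. The response is seen when $\delta=1$ and is missing at random, with $\mathrm{pr}(\delta=1\mid Y,W)=\pi(W)$. From $n$ independent, identically distributed clusters we wish to estimate

$$
\kappa_0=\chi\big[E\{\mathcal F(W,\widetilde\theta_0,\beta_0)\}\big], \tag{1.2}
$$

where $\mathcal F$ is a known smooth vector function and $\chi$ is a known smooth scalar function. Means, variances, response probabilities and the components of $\beta_0$ all have this form.

Our goal is to show that identification is the only obstacle to estimating (1.2), under Conditions (C1)–(C6) below and for almost every $\beta_0$. The main conditions are an analytic likelihood, a design comparable to a product measure, a full-dimensional range for $\theta_0$, and an entropy bound. The central step, Theorem 2.2, needs no entropy or smoothness condition on $\theta$. It shows that parameters whose distribution is close to the true one must be comparably close to an exact symmetry of the truth.

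Maity, Ma and Carroll [12] established efficiency for $m=1$. For general $m$, Maity et al. [11] found the limit law of an undersmoothed kernel estimator, given solutions to the integral equations of [10]. Mammen and Nielsen [13] studied related structured models. The general debiasing theory of van der Laan et al. [15] starts from a unique risk minimizer and a target whose derivative is continuous in the Hessian norm. Bennett et al. [2] allow an unidentified function in a linear inverse problem, but require the target to be strongly identified.

Assumptions of this kind cannot be dropped in general. Rothenberg's [14] link between identification and nonsingular information breaks down in both directions in infinite dimensions; see Chen et al. [5] and Escanciano [8]. The closest geometric work is the rigidity theory of Asimow and Roth [1], Connelly [6] and Cruickshank et al. [7], which concerns exact polynomial measurements of finitely many generic points. We know of no earlier result deriving stability or root-$n$ estimability from identification in the general repeated measures class.

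Section 2 contains the results, Section 3 gives applications and counterexamples, and Section 4 discusses limitations. The proofs are in the Appendix.

## 2. Semiparametric models with analytic likelihoods

### 2.1. Conditions and symmetries

The $Z_j$ lie in an arbitrary measurable space $\mathcal Z$. The function $\theta$ takes values in an open convex set $I\subset\mathbb R^d$, and $\beta$ lies in an open convex set $\mathbb B\subset\mathbb R^k$, where $k=0$ is allowed. Call a nonempty compact subset of $I$ *solid* if it is the closure of its interior.

**(C1)** For some probability measures $\nu$ and $\rho$, the vector $W$ has a density $f$ relative to $\nu\otimes\rho^m$, and $c\le\pi f\le f\le 1/c$ for some $c>0$.

**(C2)** The map $q(\eta,\beta)=p^{1/2}(\cdot\mid\cdot,\eta,\beta)$ is real analytic from $I^m\times\mathbb B$ into $L_2(\nu\otimes\lambda)$.

**(C3)** For every $\beta$ and $a\ne a'$, there are an index $j$ and values of the other $\eta_l$ at which $\eta_j=a$ and $\eta_j=a'$ give different values of $q$. For every $\beta$, $a$ and $e\in\mathbb R^d\setminus\{0\}$, there are $j$ and values of the other $\eta_l$ at which $(\partial_jq)e\neq0$ when $\eta_j=a$.

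**(C4)** The law $\mu$ of $\theta_0$ under $\rho$ has a solid support $J$.

Condition (C3) says only that one value of $\theta$ could be recovered if everything else were known. The within-cluster information matrix may have rank one. For $d=1$, (C4) holds whenever $\theta_0$ is continuous and nonconstant on a compact connected space on which $\rho$ has full support.

A *symmetry from $\beta$ to $\beta'$* on a nonempty compact set $A$ is an analytic map $g:U\to I$, where $U\subset I$ is an open neighborhood of $A$, such that

$$
q\{g(\eta_1),\ldots,g(\eta_m),\beta'\}=q(\eta,\beta)\qquad(\eta\in U^m). \tag{2.1}
$$

Let $\mathcal S$ be the set of pairs $(g,\beta')$ with $g$ a symmetry from $\beta_0$ to $\beta'$ on $J$. For such a pair, $(g\circ\theta_0,\beta')$ gives the same distribution as the truth.

The infinitesimal form of (2.1) is

$$
\sum_{j=1}^m\partial_jq(\eta,\beta)\,v(\eta_j)+\partial_\beta q(\eta,\beta)\,b=0\qquad(\eta\in I^m). \tag{2.2}
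$$

Let $\mathfrak g_\beta$ be the space of solutions $(v,b)$ with $v:I\to\mathbb R^d$ analytic, and put $\mathfrak h_\beta=\{v:(v,0)\in\mathfrak g_\beta\}$. Call $\beta_0$ *regular* if it has the following two properties.

**(R1)** $\dim\mathfrak g_{\beta_0}=\min_\beta\dim\mathfrak g_\beta$.

**(R2)** Every symmetry $g$ from $\beta_0$ to some $\beta_1$, on any compact $A$, persists when $\beta_0$ is perturbed. That is, for $\beta$ near $\beta_0$ there are symmetries $g_\beta$ from $\beta$ to $\tau(\beta)$, defined on a common neighborhood of $A$, such that $g_\beta(a)$ and $\tau(\beta)$ are continuously differentiable in $(a,\beta)$, $g_{\beta_0}=g$ and $\tau(\beta_0)=\beta_1$.

These definitions do not involve $\theta_0$, $\rho$, $f$ or $\pi$. When $k=0$, regularity is automatic.

**Theorem 2.1.** *Assume* (C2) *and* (C3).

*(a) For every $\beta$, $\dim\mathfrak h_\beta\le d^2(m-1)$, and hence $\dim\mathfrak g_\beta\le k+d^2(m-1)$.*

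*(b) Let $d=1$. For every $\beta$, exactly one of the following holds. Either $\mathfrak h_\beta=\{0\}$, or there is an analytic $\phi$ with $\phi'>0$ on $I$ such that $q(\eta,\beta)$ depends on $\eta$ only through the differences $\phi(\eta_j)-\phi(\eta_1)$. In the second case $\mathfrak h_\beta$ is spanned by $1/\phi'$.*

*(c) Lebesgue almost every $\beta\in\mathbb B$ is regular.*

### 2.2. Recovery of the model components

Define

$$
H^2(\theta,\beta)=\int\|q(\widetilde\theta,\beta)-q(\widetilde\theta_0,\beta_0)\|^2\,d\rho^m .
$$

By (C1), $H$ is within constant factors of the Hellinger distance between the two laws of the observed data.

**Theorem 2.2.** *Assume* (C1)–(C4) *and let $\beta_0$ be regular. Let $K\subset I$ and $\mathbb K\subset\mathbb B$ be compact. There is a constant $C$ such that, for every measurable $\theta:\mathcal Z\to K$ and every $\beta\in\mathbb K$, some $(g,\beta')\in\mathcal S$ satisfies*

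$$
\|\theta-g\circ\theta_0\|_{L_2(\rho)}+|\beta-\beta'|\le C\,H(\theta,\beta). \tag{2.3}
$$

*The constant depends on $(\mathcal Z,\rho,\theta_0)$ only through $\mu$. Among these pairs $(\theta,\beta)$, those with $H=0$ are covered by finitely many analytic families of dimension $\dim\mathfrak g_{\beta_0}$.*

Thus any method that fits the distribution at some Hellinger rate recovers $\theta_0$ at the same rate, up to a symmetry. In the scalar case the ambiguity can be made explicit.

**Corollary 2.1.** *Assume* (C1)–(C4)*, with $d=1$, $k=0$ and $J$ an interval. If $\mathfrak h=\{0\}$, only finitely many $K$-valued functions, up to null sets, give the true distribution. Otherwise every such function satisfies $\phi\circ\theta=\pm\phi\circ\theta_0+\text{constant}$, with $\phi$ as in Theorem 2.1.*

**Remark 2.1.** Theorem 2.2 also covers models in which position $j$ has its own covariate space $(\mathcal Z_j,\rho_j)$ and its own function $\theta_j$, as with visits in disjoint age windows. Take $\mathcal Z=\prod_j\mathcal Z_j$ and $\theta=(\theta_1,\ldots,\theta_m)$, and let position $j$ of the likelihood use only the $j$th component. Conditions (C3) and (C4) are then needed for each position separately.

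### 2.3. Estimation of identified population-level summaries

The *unrestricted model* allows every measurable $\theta$ with values in some compact subset of $I$. We call $\kappa$ *identified at* a parameter point if it takes the same value at all points of this model that give the same law of the observed data. Without this property, no estimator is consistent at all those points. We call $\kappa$ *identified near the truth* if it is identified at every point obtained from the truth by a sufficiently small uniform change in $(\theta,\beta,f)$.

Two more conditions are needed for estimation.

**(C5)** The density $p$ is positive. The functions $\log p$ and $\mathcal F$ are twice continuously differentiable in $(\eta,\beta)$, and $\chi$ is twice continuously differentiable. On each compact set of $(\eta,\beta)$, the function $\mathcal F$ and its first two derivatives are bounded uniformly in $W$, and
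$$\sup_x\int(1+\bar\ell)^4\,\bar p\,d\lambda<\infty .$$
Here $\bar p(x,y)$ bounds $p$ on that set, and $\bar\ell(x,y)$ bounds the first two derivatives of $\log p$.

**(C6)** The truth lies in a known set $\Theta\times\mathbb K$, where $\mathbb K\subset\mathbb B$ is compact and the functions in $\Theta$ take values in a compact $K\subset I$. The span of $\Theta$ is dense in $L_2(\rho;\mathbb R^d)$, and $\log N_{[\,]}\{\epsilon,\Theta,L_2(\rho)\}=O(\epsilon^{-\alpha})$ for some $\alpha<2$.

The entropy bound holds for Hölder balls on a cube with smoothness above half the dimension, and for bounded variation balls on an interval.

Let $\mathbb H=L_2(\rho;\mathbb R^d)\times\mathbb R^k$. For $h=(u,b)\in\mathbb H$, write $h(W)=\{u(Z_1),\ldots,u(Z_m),b\}$. At a given parameter point, let $S$ be the gradient of $\log p$ in $(\eta,\beta)$, and put $\mathcal I=\int SS^{\mathrm T}p\,d\lambda$. Put $\dot\chi=\nabla\chi(E\mathcal F)$, and let $B$ be the gradient of $\dot\chi^{\mathrm T}\mathcal F$ in $(\eta,\beta)$, with $\dot\chi$ held fixed. Define the information operator $T$ and the derivative $\dot\kappa\in\mathbb H$ by

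$$
\langle h,Th'\rangle=E\{\delta\,h(W)^{\mathrm T}\mathcal I\,h'(W)\},\qquad
\langle\dot\kappa,h\rangle=E\{B^{\mathrm T}h(W)\}.
$$

Our estimator corrects a likelihood fit with minimum-variance balancing weights, an idea due to Zubizarreta [19] and Hirshberg and Wager [9]. For simplicity take $n=2N$ and split the sample in half. On the first half, let $(\widehat\theta,\widehat\beta)$ maximize $\sum_i\delta_i\log p$ over $\Theta\times\mathbb K$ to within $1$. Let $\mathbb P_N$ denote averaging over the second half, and put $\|h\|_N^2=\mathbb P_N|h(W)|^2$. Hats denote evaluation at $(\widehat\theta,\widehat\beta)$, with $\nabla\chi(\mathbb P_N\widehat{\mathcal F})$ in place of $\dot\chi$.

Let $\mathcal U$ consist of all pairs $(\varphi\circ\theta-t\theta',b)$ with $\theta,\theta'\in\Theta$, $|t|\le1$, $|b|\le1$, and $\varphi:\mathbb R^d\to\mathbb R^d$ having derivatives of orders $0,\ldots,d$ bounded by one. Choose vectors $\gamma_i$, one for each cluster in the second half, to minimize $\mathbb P_N(\delta\gamma^{\mathrm T}\widehat{\mathcal I}\gamma)$ subject to $|\gamma_i|\le\log N$ and

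$$
\big|\mathbb P_N\{(\delta\widehat{\mathcal I}\gamma-\widehat B)^{\mathrm T}h(W)\}\big|
\le N^{-1/4}\|h\|_N+\frac{N^{-1/2}}{\log N}\qquad\text{for all }h\in\mathcal U. \tag{2.4}
$$

Set $\gamma=0$ if the constraints are infeasible. The weights do not use the responses in the second half. Form

$$
\chi(\mathbb P_N\widehat{\mathcal F})+\mathbb P_N(\delta\gamma^{\mathrm T}\widehat S). \tag{2.5}
$$

Exchange the halves and average the two versions of (2.5) to obtain $\widehat\kappa$. Let $\widehat{\mathcal V}$ be the average over the halves of $\mathbb P_N\widehat\psi^{\,2}$, where

$$
\widehat\psi=\nabla\chi(\mathbb P_N\widehat{\mathcal F})^{\mathrm T}(\widehat{\mathcal F}-\mathbb P_N\widehat{\mathcal F})+\delta\gamma^{\mathrm T}\widehat S .
$$

**Theorem 2.3.** *Assume* (C1)–(C6) *and let $\beta_0$ be regular.*

*(a) If $\kappa$ is identified at the truth, then $Tw=\dot\kappa$ has a bounded solution $w$ there, and $\widehat\kappa-\kappa_0=O_p(n^{-1/2})$.*

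*(b) If $\kappa$ is identified near the truth, then*

$$
n^{1/2}(\widehat\kappa-\kappa_0)=n^{-1/2}\sum_{i=1}^n\psi_i+o_p(1)\to\mathrm{Normal}(0,\mathcal V),
$$

*where $\mathcal V=E\psi^2$ and*

$$
\psi=\dot\chi^{\mathrm T}(\mathcal F-E\mathcal F)+\delta\,w(W)^{\mathrm T}S \tag{2.6}
$$

*is the efficient influence function in the unrestricted model. Moreover, $\widehat{\mathcal V}\to\mathcal V$ in probability.*

The procedure needs no knowledge of the symmetries and no identifying constraint, and $\widehat\theta$ need not converge. Neither $f$ nor $\pi$ has to be smooth. In many problems both identification and regularity follow from a parametric calculation.

**Corollary 2.2.** *Assume* (C1)–(C6)*. Suppose that the parametric model with constant $\theta\equiv a$ identifies $(a,\beta)$ on $I\times\mathbb B$, and has nonsingular information at $(a,\beta_0)$ for some $a$. Then $\beta_0$ is regular, and the conclusions of Theorem 2.3(b) hold for every summary satisfying* (C5).

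**Remark 2.2.** Consider the scalar setting of [11], under (C1)–(C5). In operator notation its integral equation reads $(1+Q)(1-\mathcal G)=1$. Here $Q$ is Hilbert–Schmidt, and $1+Q$ is the $\theta$-block of $T$ composed with an invertible multiplication operator. By Lemma A.3, the null space of that block is isomorphic to $\mathfrak h_{\beta_0}$. The Fredholm alternative therefore gives a square-integrable solution $\mathcal G$ exactly when $\mathfrak h_{\beta_0}=\{0\}$. By Theorem 2.1(b), difference likelihoods are the only exception, whatever the cluster size.

**Remark 2.3.** In the same setting, suppose that $\mathfrak g_{\beta_0}=\{0\}$ and that $\chi$ is the identity. Inverting $T$ in blocks turns $\mathcal V$ into the variance $\mathcal V_\kappa$ of [11]. That variance is therefore the efficiency bound.

## 3. Applications

### 3.1. The motivating example and related models

Throughout this subsection we assume (C1), (C4) and (C6), and that $X$ is bounded.

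*Pooled specimens.* In (1.1), with any pool size, let $G$ be analytic, with values in $(0,1)$ and positive partial derivatives. No product or additive form is needed, so known dilution effects are allowed. Conditions (C2), (C3) and the likelihood part of (C5) are immediate. Since $G(a,\ldots,a)$ has positive derivative, Corollary 2.2 applies. One binary outcome per pool therefore permits efficient estimation of every smooth individual-level summary.

*Matched pairs.* Let
$$\operatorname{logit}\mathrm{pr}(Y=1\mid W)=(X_1-X_2)^{\mathrm T}\beta+\theta(Z_1)-\theta(Z_2),$$
where $X_1-X_2$ has a nonsingular second moment matrix. Setting $\eta_1=\eta_2$ in (2.1) and (2.2) gives $\beta'=\beta$ and $b=0$. The symmetries are then the translations, and every $\beta$ is regular. The integral equation of [11] has no solution, but Theorem 2.3 gives efficient estimators of $\beta$, $\mathrm{var}\{\theta(Z_1)\}$ and $E\exp\{\theta(Z_1)-\theta(Z_2)\}$.

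*Vector-valued functions.* Let
$$\operatorname{logit}\mathrm{pr}(Y=1\mid W)=\beta-|\theta(Z_1)-\theta(Z_2)|^2 .$$
The same substitution shows that the symmetries are the Euclidean isometries and that every $\beta$ is regular. Hence the trace of the covariance matrix of $\theta(Z_1)$ is efficiently estimable.

### 3.2. The role of the conditions

Each example below drops one hypothesis. In all of them $Y$ is normal with mean $G$ and identity covariance, and $\rho$ is uniform on $[0,1]$.

1. *Range.* Let $G=\eta_1-\eta_2+\eta_1^3$ and $\theta_0\equiv0$. The function is identified, but $\theta\equiv t$ has $H=O(|t|^3)$. No estimator of $E\theta(Z_1)$ has a locally uniform rate better than $n^{-1/6}$. For the same likelihood, Theorem 2.3 gives the rate $n^{-1/2}$ under (C4) and (C6).

2. *Analyticity.* Let $G=\{\eta_1-\eta_2,\varphi(\eta_1)\}$, where $\varphi$ is infinitely differentiable and vanishes exactly on $[0,1]$. Then $\theta_0(z)=z$ is identified, but $H(\theta_0+t)=o(|t|^l)$ for every $l$. Inequality (2.3) fails even with a positive power of $H$ on the right.

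3. *Design.* Let $G=\eta_1-\eta_2$ and $Z_2=Z_1+\omega$ modulo one, with $\omega$ irrational. By ergodicity, $\theta$ is identified up to a constant. The perturbation $t\cos(2\pi lz)$ has Hellinger size $O\{|t|\operatorname{dist}(l\omega,\mathbb Z)\}$, and this distance to the integers can be arbitrarily small. Hellinger distance no longer bounds the left side of (2.3) up to a constant.

4. *Regularity.* For $G=(\eta_1,\beta^3)$, inequality (2.3) fails at $\beta_0=0$.

## 4. Discussion

Under (C1)–(C6) and for almost every $\beta_0$, a smooth summary is either unidentified or root-$n$ estimable. The reason is that the same function enters at several freely varying points. Once finitely many reference values and $\beta$ are fixed, the likelihood determines all other values stably.

The results have limits. Condition (C1) is stronger than the existence of bivariate densities, and it excludes fixed lags between visits. The asymptotics are for a fixed truth, and the first example of Section 3.2 shows that the constants can deteriorate near a constant function. Finally, the weights solve a convex problem, but the initial estimator is a global likelihood maximizer. We make no claim about its computational cost or about kernel backfitting.

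## Appendix A: Technical arguments

We use repeatedly that a nonzero analytic function on a connected open set vanishes only on a Lebesgue null set. Constants $c$ and $C$ may change from line to line. Optimizers are taken to be measurable, and outer probability is used for suprema where necessary.

### A.1. Anchors

For $r=(r_1,\ldots,r_M)\in I^M$, let $\Lambda(a;r,\beta)$ be the finite list of all values $q(\eta,\beta)$ in which one position holds $a$ and the other $m-1$ positions hold points $r_l$ with distinct indices. We regard this list as an element of a product Hilbert space, and call the $r_l$ *anchors*.

**Lemma A.1.** *Let $A\subset I$ have positive Lebesgue measure, let $K\subset I$ be compact, and fix $\beta$. There are $M$, $r\in A^M$ and $c>0$ such that, for all $(r',\beta')$ near $(r,\beta)$, all $a,a'\in K$ and all $e\in\mathbb R^d$,*

$$
\|\Lambda(a;r',\beta')-\Lambda(a';r',\beta')\|\ge c|a-a'|,\qquad
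\|\partial_a\Lambda(a;r',\beta')e\|\ge c|e|. \tag{A.1}
$$

*Adding anchors preserves these inequalities.*

*Proof.* We may take $K$ convex. The triples $(a,a',e)$ with $a,a'\in K$, $|e|=1$ and $a-a'=|a-a'|e$ form a compact set. On this set consider the continuous function

$$
\int_0^1\partial_a\Lambda\{a'+t(a-a');r,\beta\}\,e\,dt .
$$

It is the difference quotient when $a\ne a'$ and the derivative when $a=a'$.

Fix a triple. By (C3), the corresponding expression for some position is a nonzero analytic function of the other $m-1$ arguments. It cannot vanish throughout $A^{m-1}$. Hence some $m-1$ anchors in $A$ make the integral nonzero at this triple and at nearby triples. Take a finite subcover and combine its anchors. Continuity gives a uniform lower bound, which persists near $(r,\beta)$. ∎

**Lemma A.2.** *Let $A$ be solid, and let $\Gamma\subset A\times I$ be compact with first projection $A$. Suppose that $q(a_1',\ldots,a_m',\beta')=q(a_1,\ldots,a_m,\beta)$ whenever all $(a_j,a_j')\in\Gamma$. Then $\Gamma$ is the graph over $A$ of a symmetry $g$ from $\beta$ to $\beta'$. Its derivative is invertible on $A$, so $g(A)$ is solid.*

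*Proof.* Let $A'$ be the second projection of $\Gamma$. Take a compact convex $K\subset I$ containing $A\cup A'$ in its interior. Choose anchors $r$ in $A$ for $(K,\beta)$, and partners $r'$ with $(r_l,r_l')\in\Gamma$. With $\Lambda_0=\Lambda(\cdot;r,\beta)$ and $\Lambda_1=\Lambda(\cdot;r',\beta')$, we have

$$
\Lambda_1(a')=\Lambda_0(a)\qquad\text{for }(a,a')\in\Gamma. \tag{A.2}
$$

Since $\Lambda_0$ satisfies (A.1) and $\Lambda_1$ is Lipschitz, $A$ is a Lipschitz image of $A'$. Thus $A'$ has positive measure. We may therefore add anchors in $A'$ for $(K,\beta')$, together with their partners. Both maps now satisfy (A.1), and (A.2) still holds. It follows that $\Gamma$ is the graph of a bi-Lipschitz map $g$.

To extend $g$, let $g(a)$ minimize $\|\Lambda_1(a')-\Lambda_0(a)\|$ over $a'\in K$. For $a$ near $a_0\in A$, every minimizer satisfies
$$c|a'-g(a_0)|\le2\|\Lambda_0(a)-\Lambda_0(a_0)\| .$$
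It is therefore interior to $K$ and solves $\partial\Lambda_1(a')^*\{\Lambda_1(a')-\Lambda_0(a)\}=0$. The Jacobian of this equation in $a'$ is positive definite at $\{a_0,g(a_0)\}$. By the analytic implicit function theorem, the minimizer is unique and analytic on a ball about $a_0$.

Let $U$ be the union of these balls. Since $A$ is solid, (2.1) holds on a nonempty open subset of every product of $m$ of the balls. Hence it holds on $U^m$. In particular $\Lambda_1\circ g=\Lambda_0$ on $U$, and differentiation shows that $g'$ is invertible on $A$. ∎

### A.2. The linearized problem

For $h=(u,b)\in\mathbb H$, define

$$
L_{\theta,\beta}\,h=\sum_{j=1}^m\partial_jq(\widetilde\theta,\beta)\,u(z_j)+\partial_\beta q(\widetilde\theta,\beta)\,b,
$$

an element of $L_2(\rho^m\otimes\nu\otimes\lambda)$.

**Lemma A.3.** *Let $(\mathcal Z,\rho)$ be any probability space, let the law of $\theta$ have solid support $A$, and write $L=L_{\theta,\beta}$. The map $(v,b)\mapsto(v\circ\theta,b)$ is an isomorphism from $\mathfrak g_\beta$ onto $\ker L$. This space is finite-dimensional, and $\|Lh\|\ge c\|h\|$ for $h\perp\ker L$.*

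*Proof.* The map takes values in $\ker L$, and it is injective because $A$ has interior points.

Suppose that $L(u,b)=0$. Take a compact convex $K\supset A$ and anchors in $A$ from Lemma A.1. Draw $z_1,\ldots,z_M$ independently from $\rho$, and put $r_l=\theta(z_l)$ and $\xi_l=u(z_l)$. With positive probability, $r$ satisfies (A.1). By Fubini's theorem, almost every draw also satisfies

$$
\partial_a\Lambda\,u(z)+\partial_r\Lambda\,\xi+\partial_\beta\Lambda\,b=0\qquad\text{for almost every }z,
$$

with the derivatives evaluated at $\{\theta(z);r,\beta\}$. Fix a draw with both properties. Then $u=v\circ\theta$ almost everywhere, where

$$
v(a)=-(\partial_a\Lambda^*\partial_a\Lambda)^{-1}\partial_a\Lambda^*\,(\partial_r\Lambda\,\xi+\partial_\beta\Lambda\,b) \tag{A.3}
$$

is analytic near $K$. Equation (2.2) holds on $A^m$ by continuity, and hence on $K^m$. The functions obtained from different sets $K$ agree on $A$. As $K$ increases to $I$, they therefore define an element of $\mathfrak g_\beta$.

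Next consider $L^*L$. The terms involving the same position twice act on $u$ as multiplication by $\Omega\{\theta(z)\}$. Here $\Omega(a)$ is the sum over $j$ of the mean of $\partial_jq^*\partial_jq$, with $\eta_j=a$ and the other positions drawn independently from the law of $\theta$. This matrix is continuous, and it is positive definite by (C3) and analyticity.

The terms involving two different positions are integral operators with bounded kernels, and those involving $b$ have finite rank. Thus $L^*L$ is an invertible operator plus a compact one. It has a finite-dimensional null space and closed range, which gives the remaining assertions. ∎

**Lemma A.4.** *The set of $\beta$ satisfying* (R1) *is open and has a null complement. Let $K$ be convex and solid. Near any point of that set, $\mathfrak g_\beta$ has a basis $\{v_l(a,\beta),b_l(\beta)\}$ that is jointly analytic for $a$ in the interior of $K$.*

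*Proof.* Fix any point of $\mathbb B$. Choose anchors $r$ in $K$ for which (A.1) holds on $K$, for all $\beta$ in a ball about that point. Given $(\xi,b)$, define $v$ by (A.3), and consider the quadratic form

$$
\sum_l|v(r_l)-\xi_l|^2+\int_{K^m}\|\text{left side of (2.2)}\|^2\,d\eta .
$$

Its matrix is analytic in $\beta$. Every $(v,b)\in\mathfrak g_\beta$ satisfies (A.3) with $\xi_l=v(r_l)$, and so gives a null vector. Conversely, a null vector gives a solution of (2.2) on $K^m$. This solution extends to an element of $\mathfrak g_\beta$, by Lemma A.3 applied to the identity function on $K$ with the uniform distribution. Thus $\dim\mathfrak g_\beta$ is the nullity of the matrix.

On the ball, this nullity attains its minimum on an open set whose complement lies in the zero set of a nonzero minor, or is empty. Overlapping balls therefore have the same minimum, and $\mathbb B$ is connected. Where the rank is locally constant, Cramer's rule gives an analytic basis of the null space. ∎

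### A.3. Proof of Theorem 2.1

*Part (a).* Fix $a_0\in I$. By (C3), at most $d$ choices of a position and of values for the other positions give derivatives $\partial_jq$ with no common null vector at $\eta_j=a_0$. The same is true near $a_0$. If $v\in\mathfrak h_\beta$ vanishes at the at most $d(m-1)$ values used, then (2.2) forces $v=0$ near $a_0$, and hence everywhere. Each value imposes $d$ linear conditions.

*Part (b).* Let $0\ne v\in\mathfrak h_\beta$. By (2.2), $q$ is unchanged when all the $\eta_j$ move along the flow of $v$.

Suppose that $v(a_0)=0$. Then $v$ has constant sign on some interval $(a_0,a_0+\epsilon)$, and in one direction of time the flow sends every point of this interval to $a_0$. Hence $q(\cdot,\beta)$ is constant on $(a_0,a_0+\epsilon)^m$, and therefore on $I^m$. This contradicts (C3).

Nonzero elements of $\mathfrak h_\beta$ thus have no zeros, so $\dim\mathfrak h_\beta\le1$. Take $v>0$ and $\phi'=1/v$. On the scale $\phi$, equation (2.2) becomes $\sum_j\partial_jq=0$ on a convex set, so $q$ depends only on differences. Conversely, if $q$ has this form, then $1/\phi'\in\mathfrak h_\beta$.

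*Part (c).* Lemma A.4 deals with (R1). The argument for (R2), together with Lemma A.5 below, is an analytic counterpart of the equality of tangent spaces at generic configurations used by Connelly [6].

It suffices to treat the countably many sets $A$ that are finite unions of closed rational cubes, and to obtain persistence on the interior of $A$. Indeed, a symmetry on a compact set is also a symmetry on some such $A$ containing that set in its interior.

Fix $A$. The triples $(\beta,g|_A,\beta')$, with $g$ a symmetry from $\beta$ to $\beta'$ on $A$, form a separable metric space under the uniform norm. It is therefore enough to find a null exceptional set of $\beta$ for the triples near a given triple $(\bar\beta,\bar g,\bar\beta')$.

By Lemma A.2, $\bar g(A)$ is solid. Choose $r\in A^M$ so that the anchors $\bar g(r)$ satisfy (A.1) on $\bar g(A)$ at $\bar\beta'$. For $\omega=(\beta,\xi,\beta')$ near $\{\bar\beta,\bar g(r),\bar\beta'\}$, consider the equation in $a'$

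$$
\partial_a\Lambda\{\bar g(a);\bar g(r),\bar\beta'\}^*\,\{\Lambda(a';\xi,\beta')-\Lambda(a;r,\beta)\}=0 .
$$

At the base point it has the solution $a'=\bar g(a)$, with invertible Jacobian. By the implicit function theorem and compactness, it has a unique solution $\Psi(a,\omega)$ within a fixed small distance of $\bar g(a)$. This solution is analytic for $a$ near $A$ and $\omega$ near the base point.

Every nearby triple satisfies $g=\Psi(\cdot,\omega)$ on $A$, with $\omega=\{\beta,g(r),\beta'\}$. This $\omega$ is a zero of the analytic function

$$
\int_{A^m}\big\|q\{\Psi(\eta_1,\omega),\ldots,\Psi(\eta_m,\omega),\beta'\}-q(\eta,\beta)\big\|^2d\eta .
$$

Conversely, at every zero, $\Psi(\cdot,\omega)$ satisfies (2.1) on the interior of $A$.

The zero set of a real analytic function is a countable union of analytic submanifolds (Bierstone and Milman [3], Section 2). Apply Sard's theorem to the projection $\omega\mapsto\beta$ on each of them. For $\beta_0$ outside a null set, the projection is a submersion at every point above $\beta_0$. It then has a smooth local section $\omega(\beta)$ through that point. Taking $g_\beta=\Psi\{\cdot,\omega(\beta)\}$, and $\tau(\beta)$ equal to the last component of $\omega(\beta)$, gives (R2). ∎

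### A.4. Proof of Theorem 2.2

Fix $(g,\beta_1)\in\mathcal S$ and put $\theta_1=g\circ\theta_0$. Write $L_0$ and $L_1$ for the operators at $(\theta_0,\beta_0)$ and $(\theta_1,\beta_1)$, and let $s=\dim\mathfrak g_{\beta_0}$. Using (R2), define

$$
D(u,b)=\big\{g'(\theta_0)u+\partial_\beta g_{\beta_0}(\theta_0)\,b,\ \tau'(\beta_0)b\big\}.
$$

**Lemma A.5.** *We have $L_1D=L_0$, $\dim\ker L_1=s$ and $\operatorname{ran}D+\ker L_1=\mathbb H$. There is also a family $(g^t,\beta^t)\in\mathcal S$, for $t$ near $0\in\mathbb R^s$, that equals $(g,\beta_1)$ at $t=0$ and is jointly analytic in $t$ and in $a$ near $J$. The derivative of $t\mapsto(g^t\circ\theta_0,\beta^t)$ at zero is an isomorphism onto $\ker L_1$.*

*Proof.* Differentiating (2.1) for $g_\beta$ gives $L_1D=L_0$. By Lemma A.2, $D$ is an invertible operator plus one of finite rank. Hence $\dim\ker D=\operatorname{codim}\operatorname{ran}D$, and

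$$
\begin{aligned}
s=\dim\ker L_0&=\dim\ker D+\dim(\ker L_1\cap\operatorname{ran}D)\\
&=\dim\ker L_1+\operatorname{codim}(\operatorname{ran}D+\ker L_1).
\end{aligned}
$$

Lemma A.3 and (R1) give $\dim\ker L_1=\dim\mathfrak g_{\beta_1}\ge s$. This proves the first assertions and shows that $\beta_1$ satisfies (R1).

Take the basis from Lemma A.4 near $\beta_1$, with $g(J)$ interior to $K$. By (2.2), $q$ is constant along the flow $\dot\eta_j=v_l(\eta_j,\beta)$, $\dot\beta=b_l(\beta)$. Starting from $(g,\beta_1)$, apply these $s$ flows in turn, for times $t_1,\ldots,t_s$. This gives the required family. ∎

**Lemma A.6.** *Let $\theta_n$ be $K$-valued, let $\beta_n\in\mathbb K$, and suppose that $H_n=H(\theta_n,\beta_n)\to0$. Along a subsequence there are $(g,\beta_1)\in\mathcal S$ and $t_n\to0$ such that*

$$
\|\theta_n-g^{t_n}\circ\theta_0\|+|\beta_n-\beta^{t_n}|=O(H_n).
$$

*Proof.* Pass to a subsequence along which $\beta_n\to\beta_1$ and the joint law of $(\theta_0,\theta_n)$ under $\rho$ converges weakly on $J\times K$. The $m$-fold products of these laws converge as well. Since $H_n\to0$, the support of the limit satisfies the hypothesis of Lemma A.2. It is thus the graph of a symmetry $g$. Applying weak convergence to $|a'-g(a)|^2$ shows that $\theta_n\to\theta_1=g\circ\theta_0$ in $L_2(\rho)$.

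Apply the inverse function theorem to the projection of $(g^t\circ\theta_0,\beta^t)$ onto $\ker L_1$. It gives $t_n\to0$ such that, with $\theta_n^*=g^{t_n}\circ\theta_0$ and $\beta_n^*=\beta^{t_n}$,

$$
h_n=(u_n,b_n)=(\theta_n-\theta_n^*,\ \beta_n-\beta_n^*)\perp\ker L_1,\qquad e_n=\|h_n\|\to0 .
$$

Because $\theta_n^*\to\theta_1$ uniformly, $L_n^\circ=L_{\theta_n^*,\beta_n^*}$ converges to $L_1$ in operator norm. Lemma A.3 then gives, for large $n$,

$$
\|L_n^\circ h_n\|\ge c\,e_n. \tag{A.4}
$$

A direct Taylor expansion is not enough, since $u_n$ may be large on a small set. We control that set by comparison with random anchors, in the spirit of the self-correction argument of Blum, Luby and Rubinfeld [4].

Enlarge $K$ to a compact convex set containing the values of all $\theta_n^*$. Choose anchors in $g(J)$ for $(K,\beta_1)$. Draw $z_1,\ldots,z_M$ independently from $\rho$, and put $r=\{\theta_n(z_l)\}_l$ and $r^*=\{\theta_n^*(z_l)\}_l$. For large $n$, the pair $(r^*,\beta_n^*)$ satisfies (A.1) with probability bounded away from zero. Define

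$$
R_n(z)=\big\|\Lambda\{\theta_n(z);r,\beta_n\}-\Lambda\{\theta_n^*(z);r^*,\beta_n^*\}\big\| .
$$

Each entry of $\Lambda$ uses $m$ independent points, and $(\theta_n^*,\beta_n^*)$ gives the same $q$ as the truth. Therefore $E\int R_n^2\,d\rho=CH_n^2$. Also $E|r-r^*|^2\le Me_n^2$. By Markov's inequality we can fix a draw for which (A.1) holds, $\|R_n\|\le CH_n$ and $|r-r^*|\le Ce_n$. Since $\Lambda$ is Lipschitz,

$$
c|u_n(z)|\le\big\|\Lambda\{\theta_n(z);r^*,\beta_n^*\}-\Lambda\{\theta_n^*(z);r^*,\beta_n^*\}\big\|\le R_n(z)+C_1e_n .
$$

Put $\bar u_n=u_n1\{c|u_n|\le2C_1e_n\}$. Then $|\bar u_n|\le Ce_n$ and $|u_n-\bar u_n|\le2R_n/c$, so $\|u_n-\bar u_n\|\le CH_n$. Because $q$ is Lipschitz, $H(\theta_n^*+\bar u_n,\beta_n)\le CH_n$.

The Taylor remainder for the increment $(\bar u_n,b_n)$ is now uniformly $O(e_n^2)$. Hence

$$
\|L_n^\circ h_n\|\le\|L_n^\circ(\bar u_n,b_n)\|+CH_n\le C(H_n+e_n^2).
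$$

Together with (A.4) and $e_n\to0$, this gives $e_n=O(H_n)$. ∎

We can now prove the theorem. If no constant worked in (2.3), there would be pairs $(\theta_n,\beta_n)$ for which it fails with $C=n$. The identity symmetry keeps the left side bounded, so $H_n\to0$. This contradicts Lemma A.6.

Both sides of (2.3) depend on the functions only through the joint law of $(\theta_0,\theta)$. Every such law can be realized on $J\times[0,1]$, with measure $\mu\otimes\text{Lebesgue}$ and with $\theta_0$ the first coordinate. The constant for this space therefore works for all spaces.

Finally, apply Lemma A.6 to sequences with $H_n=0$. It shows that the set of pairs with $H=0$ is compact in $\mathbb H$, and that near each of its points it lies in the family of Lemma A.5. A finite subcover completes the proof. ∎

### A.5. Proof of Corollary 2.1

The first statement is the last assertion of Theorem 2.2 in dimension zero.

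For the second, work on the scale $\phi$, where $\sum_j\partial_jq=0$. Differentiating (2.1) gives $\sum_j\partial_jq(\eta)/g'(\eta_j)=0$ on $J^m$. By Lemma A.3 and Theorem 2.1(b), $g'$ equals a constant $c\neq0$ on $J$. Write $q=q_0(x)$, where $x$ is the vector of differences. Then $q_0(cx)=q_0(x)$ near zero. If $|c|\neq1$, iteration makes $q_0$ constant near zero and hence everywhere, contrary to (C3). ∎

### A.6. Proof of Theorem 2.3

We may take $1\le\alpha<2$. Put $\epsilon_N=N^{-1/(2+\alpha)}$, which is polynomially smaller than $N^{-1/4}$. By (C5), on compact parameter sets $\mathcal I$ and $\nabla\mathcal F$ are bounded and Lipschitz, uniformly in $W$. Also $\nabla q=Sp^{1/2}/2$ almost everywhere. Thus (C1) makes $\langle h,Th\rangle$ comparable to $\|Lh\|^2$.

*Step 1: reduction to a deterministic initial estimator.* We use the following consequence of Theorems 1 and 2 of Wong and Shen [18]. Suppose that a class of densities contains the truth and has Hellinger bracketing entropy $O(\epsilon^{-\alpha})$, with $\alpha<2$. Then an estimator that maximizes the loglikelihood to within a constant has Hellinger error at most $C\epsilon_N$, with probability tending to one.

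The entropy condition holds here by (C6), since $p^{1/2}$ has Lipschitz constant $\bar\ell\,\bar p^{1/2}$ in $(\eta,\beta)$. Condition on the first half of the sample. We may then treat $(\widehat\theta,\widehat\beta)$ as an arbitrary deterministic sequence in $\Theta\times\mathbb K$ with $H\le C\epsilon_N$. It suffices to show that every subsequence has a further subsequence along which the conclusions hold.

Take the further subsequence from Lemma A.6. Use a subscript $*$ for quantities at $(\theta_*,\beta_*)=(g^{t_N}\circ\theta_0,\beta^{t_N})$, a subscript $1$ for those at its uniform limit, and a subscript $0$ for those at the truth. All three points give the true distribution and the value $\kappa_0$.

The error $h_N=(\theta_*-\widehat\theta,\beta_*-\widehat\beta)$ has $\|h_N\|=O(\epsilon_N)$, and hence $\|h_N\|_N=O_p(\epsilon_N)$. After multiplication by a fixed smooth cutoff equal to one near $J$, the maps $g^{t_N}$ have uniformly bounded derivatives up to order $d$. Thus $h_N/R\in\mathcal U$, up to null sets, for some constant $R$.

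*Step 2: ideal weights.* By Lemma A.5, every element of $\ker T_*$ is tangent to a curve of parameters that give the true distribution. The summary is constant along that curve, so $\dot\kappa_*\perp\ker T_*$. Since $T_*$ has closed range, $w_*=T_*^+\dot\kappa_*$ solves $T_*w_*=\dot\kappa_*$, where $+$ denotes the Moore–Penrose inverse.

We have $T_*\to T_1$ in norm. The null spaces have the same finite dimension, and the nonzero spectrum of $T_1$ is bounded away from zero. Hence $T_*^+\to T_1^+$ and $w_*\to w_1$ in $\mathbb H$.

Write $w_*=(u,b)$. As in Lemma A.3, the function component of $T_*w_*$ is a uniformly positive definite matrix times $u(z)$, plus a bounded-kernel integral of $u$, plus a bounded multiple of $b$. The function component of $\dot\kappa_*$ is bounded. Therefore $w_*$ is bounded, uniformly in $N$. The same argument at the truth gives the solution asserted in (a). Put $\gamma_i^\circ=w_*(W_i)$.

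*Step 3: the ideal weights are feasible.* The functions $\varphi$ in the definition of $\mathcal U$ have uniform entropy $O(1/\epsilon)$ on $K$ ([17], Theorem 2.7.1). Thus $\mathcal U$ is uniformly bounded and has bracketing entropy $O(\epsilon^{-\alpha})$.

Let $F_h$ be either $|h(W)|^2$ or $a_N^{\mathrm T}h(W)$, where $a_N(\delta,W)$ is deterministic and uniformly bounded. Lemma 3.4.2 of van der Vaart and Wellner [17] concerns a uniformly bounded class with $L_2$ radius $t$ and bracketing integral $\mathcal J$. It bounds the expected supremum of the empirical process by $C\mathcal J\{1+\mathcal J/(t^2N^{1/2})\}$. For $t\ge\epsilon_N$, this gives

$$
E\sup_{h\in\mathcal U,\ \|h\|\le t}|(\mathbb P_N-E)F_h|\le CN^{-1/2}t^{1-\alpha/2}.
$$

Dividing by $t$ and summing over $t=2^l\epsilon_N$, $l\ge0$, we obtain

$$
\sup_{h\in\mathcal U}\frac{|(\mathbb P_N-E)F_h|}{\|h\|+\epsilon_N}=O_p(\epsilon_N). \tag{A.5}
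$$

The choice $F_h=|h(W)|^2$ shows that $\|h\|\le C\|h\|_N+O_p(\epsilon_N)$, uniformly on $\mathcal U$.

Now take $a_N=\delta\mathcal I_*\gamma^\circ-B_*$. Then $EF_h=\langle T_*w_*-\dot\kappa_*,h\rangle=0$. By the Lipschitz bounds and $\mathbb P_N\widehat{\mathcal F}-E\mathcal F_*=O_p(\epsilon_N)$, the vector $\delta\widehat{\mathcal I}\gamma^\circ-\widehat B$ differs from $a_N$ by $O_p(\epsilon_N)$ in empirical $L_2$ norm. The left side of (2.4) at $\gamma^\circ$ is therefore $O_p(\epsilon_N)(\|h\|_N+\epsilon_N)$, uniformly on $\mathcal U$. So $\gamma^\circ$ is feasible with probability tending to one.

*Step 4: the weights converge.* Write $(\gamma,\gamma')_N=\mathbb P_N(\delta\gamma^{\mathrm T}\widehat{\mathcal I}\gamma')$. Both $\gamma$ and $\gamma^\circ$ satisfy (2.4). Hence $(\gamma-\gamma^\circ,h)_N=o_p(1)$ for each fixed $h$ in the span of $\mathcal U$, which is dense in $\mathbb H$.

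By minimality, $(\gamma,\gamma)_N\le(\gamma^\circ,\gamma^\circ)_N=O(1)$. Approximate $w_1$ by an element of that span, and use $w_*\to w_1$ and the Cauchy–Schwarz inequality. This gives $(\gamma-\gamma^\circ,\gamma^\circ)_N=o_p(1)$. Using minimality again,

$$
(\gamma-\gamma^\circ,\gamma-\gamma^\circ)_N\le-2(\gamma-\gamma^\circ,\gamma^\circ)_N=o_p(1). \tag{A.6}
$$

*Step 5: expansion.* Taylor's formula and (C5) give

$$
\begin{aligned}
\bar S=E(\widehat S\mid W)&=\int\widehat S\,(p_*-\widehat p)\,d\lambda=\widehat{\mathcal I}h_N(W)+O\{|h_N(W)|^2\},\\
\chi(\mathbb P_N\mathcal F_*)&=\chi(\mathbb P_N\widehat{\mathcal F})+\mathbb P_N\{\widehat B^{\mathrm T}h_N(W)\}+O(\|h_N\|_N^2).
\end{aligned}
$$

Consequently (2.5) equals

$$
\chi(\mathbb P_N\mathcal F_*)+\mathbb P_N\{\delta\gamma^{\mathrm T}(\widehat S-\bar S)\}
+\mathbb P_N\{(\delta\widehat{\mathcal I}\gamma-\widehat B)^{\mathrm T}h_N(W)\}+O_p(\epsilon_N^2\log N).
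$$

The last two terms are $o_p(N^{-1/2})$, by (2.4) applied to $h_N/R$. Since $\mathcal F_*\to\mathcal F_1$ uniformly, the first term is $\kappa_0+\dot\chi_1^{\mathrm T}(\mathbb P_N-E)\mathcal F_1+o_p(N^{-1/2})$.

For the second term, write

$$
\Delta=\delta\{\gamma^{\mathrm T}\widehat S-w_1(W)^{\mathrm T}S_1\}
=\delta\gamma^{\mathrm T}(\widehat S-S_*)+\delta(\gamma-\gamma^\circ)^{\mathrm T}S_*+\delta\{w_*(W)^{\mathrm T}S_*-w_1(W)^{\mathrm T}S_1\}.
$$

Condition on all $(\delta_i,W_i)$, and average the conditional second moments of the three pieces over $i$. The first average is $O(\|h_N\|_N^2\log^2N)$. The second is at most the left side of (A.6) plus $O(\|h_N\|_N\log^2N)$. The third is $o_p(1)$ by Step 2 and (C5). All three are thus $o_p(1)$.

The $\Delta_i$ are conditionally independent, with means $\delta_i\gamma_i^{\mathrm T}\bar S_i$. Chebyshev's inequality now shows that (2.5) equals

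$$
\kappa_0+\mathbb P_N\psi^{(1)}+o_p(N^{-1/2}),
$$

where $\psi^{(1)}$ is (2.6) evaluated at $(\theta_1,\beta_1)$. The same bounds give $\mathbb P_N(\widehat\psi-\psi^{(1)})^2=o_p(1)$. Since $\psi^{(1)}$ has mean zero and finite variance, part (a) follows.

*Step 6: the influence function does not depend on the limit point.* Assume that $\kappa$ is identified near the truth. For bounded $h=(u,b)$ and small $t$, the parameters

$$
(\theta_0+tu,\ \beta_0+tb)\qquad\text{and}\qquad\{g_{\beta_0+tb}\circ(\theta_0+tu),\ \tau(\beta_0+tb)\}
$$

give the same distribution, and hence the same $\kappa$. Differentiation gives $\langle\dot\kappa_1,Dh\rangle=\langle\dot\kappa_0,h\rangle$, and this extends to all $h\in\mathbb H$. Moreover, $L_1D=L_0$ gives $(Dh)(W)^{\mathrm T}S_1=h(W)^{\mathrm T}S_0$.

By Lemma A.5, $w_1-Dh'\in\ker L_1$ for some $h'$. For every $h$ we then have

$$
\langle T_0h',h\rangle=\langle T_1w_1,Dh\rangle=\langle\dot\kappa_0,h\rangle .
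$$

Thus $h'-w_0\in\ker L_0$, and $w_1(W)^{\mathrm T}S_1=h'(W)^{\mathrm T}S_0=w_0(W)^{\mathrm T}S_0$.

Next replace $f$ by $(1+t\sigma)f$, where $\sigma(W)$ is bounded with mean zero. The points $(\theta_0,\beta_0)$ and $(\theta_1,\beta_1)$ still give equal values of $\kappa$. Differentiating at $t=0$, for every such $\sigma$, shows that the first term of (2.6) is the same at both points. Hence $\psi^{(1)}=\psi$. Averaging over the halves gives the expansion in (b) and the consistency of $\widehat{\mathcal V}$.

Finally, the path $\{\theta_0+tu,\beta_0+tb,(1+t\sigma)f\}$ has score $\sigma(W)+\delta h(W)^{\mathrm T}S_0$. The derivative of $\kappa$ along it is the covariance of this score with $\psi$. The function $\psi$ is itself such a score, and it is orthogonal to the scores for $\pi$. It is therefore the efficient influence function, as defined in van der Vaart [16], Section 25.3. ∎

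### A.7. Proof of Corollary 2.2

Suppose that $(\theta,\beta)$ and $(\theta',\beta')$ give the same distribution. By continuity, their values of $q$ agree on all $m$-tuples from the support of the joint law of $(\theta,\theta')$ under $\rho$, including tuples with ties. Every $(a,a')$ in that support thus satisfies $q(a,\ldots,a,\beta)=q(a',\ldots,a',\beta')$. Hence $a=a'$ and $\beta=\beta'$, so every summary is identified everywhere.

The same substitution in (2.1) shows that the identity is the only symmetry, which gives (R2). Setting all $\eta_j=a$ in (2.2) gives $\{v(a),b\}=0$ on the nonempty open set of $a$ where the parametric information is nonsingular. Therefore $\mathfrak g_{\beta_0}=\{0\}$, which gives (R1). ∎
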